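\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\p}{\bm{p}}
\newcommand{\bb}{\bm{b}}
\newcommand{\m}{\bm{m}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\uu}{\bm{u}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\one}{\bm{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{A Short Convexity Proof for Distributionally Robust Partially Observable
Markov Decision Processes with Moment-based Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}
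\maketitle

\begin{abstract}
We consider the distributionally robust Partially Observable Markov Decision
Process (DR-POMDP) of Nakao, Jiang, and Shen. Their main theorem expresses the
value function as a maximum of linear functions of the belief state, and its
proof takes three duals and applies a minimax theorem. We give a short proof
that needs none of these steps. Jensen's inequality replaces each distribution
by its mean, and a weighted average of means shows that the Bellman update
preserves subadditivity in the unnormalized belief. The proof covers the mean
absolute deviation sets of the original theorem, as well as the general conic
ambiguity sets for which the result was stated without proof. We further show
that finitely many linear functions suffice for the former sets, but not always
for the latter.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a Partially Observable Markov Decision Process (POMDP), a decision maker (DM)
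controls a system that she sees only through noisy observations. She summarizes
what she knows by a belief, i.e., a probability distribution over the states.
Although there is a continuum of beliefs, the optimal value is a maximum of
linear functions of the belief, and many solution methods work by storing the
slopes of these functions.

The transition and observation probabilities of a POMDP are seldom known
exactly. Nakao, Jiang, and Shen \cite{nakao} propose a distributionally robust
model (DR-POMDP), in which an adversary draws these probabilities from a
distribution that obeys given moment conditions, and the DM learns the draw
after acting. Their main result \cite[Theorem~1]{nakao} is that, under bounds on
the mean absolute deviation, the value function is still a maximum of linear
functions. In each period, their proof dualizes an infinite-dimensional moment
problem, passes to the convex hull of the slopes, exchanges a minimum and a
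maximum, and then dualizes two linear programs.

In this paper, we prove the theorem without following the slopes from one period
to the next. We allow beliefs to have any total mass, so that convexity becomes
the inequality $V(\bb+\bb')\le V(\bb)+V(\bb')$. By Jensen's inequality, the
adversary may use point masses. If it would choose the parameters $\m_s$ for
state $s$ at belief $\bb$, and $\m'_s$ at belief $\bb'$, then at $\bb+\bb'$ it
can choose
\[
\frac{b_s\m_s+b'_s\m'_s}{b_s+b'_s}.
\]
With this choice the rewards add and the unnormalized posteriors add, so the
inequality passes to the preceding period. Besides Jensen's inequality, we use
only that a finite convex function on $\R^n$ is continuous and has subgradients.

The paper proceeds as follows. In Section~\ref{sec:lit}, we discuss earlier
proofs and the origins of the ideas we use. In Section~\ref{sec:problem}, we
specify the model and the ambiguity sets. In Section~\ref{sec:policy}, we prove
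the main theorem and state two additions, on the number of slopes and on the
infinite horizon. Section~\ref{sec:conclusion} closes the paper, and
Appendix~\ref{app:proofs} contains the remaining proofs.

\section{Literature Review}\label{sec:lit}

For POMDPs with known parameters, Ref.~\cite{astrom} establishes convexity of the
optimal reward, and Ref.~\cite{smallwood} shows that it has finitely many linear
pieces over a finite horizon. Cancelling the denominator of Bayes' rule against
the probability of the observation, as we do, goes back to these works.
Ref.~\cite{osogami} proves convexity for robust POMDPs with convex uncertainty
sets, by applying a minimax theorem to the convex hull of the slopes.
Ref.~\cite{nakao} combines that argument with duality for moment problems, and
states without details that the result extends to conic ambiguity sets of the
kind used in \cite{wiesemann,yu}. Ref.~\cite{li}, whose proofs we have not
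examined, studies DR-POMDPs with distance-based ambiguity sets.

For fully observable processes, Ref.~\cite{xu} reduces a distributionally robust
problem to a robust problem over the set of means. There the one-period
objective is linear in the parameters, whereas in a DR-POMDP it is only convex.
That the worst case under mean absolute deviation bounds is a point mass is
already noted in \cite[Section~5.2]{nakao}, after the main theorem. We obtain
this fact directly and use it to prove the theorem.

Closely related arguments appear in zero-sum games with one informed player. Our
weighted average is a form of the mixing of strategies used in \cite{aumann},
and it amounts to the identity $\lambda M+\lambda'M=(\lambda+\lambda')M$ for a
convex set $M$ and $\lambda,\lambda'\ge0$ \cite[Theorem~3.2]{rockafellar}.
Ref.~\cite{horak} writes the stage game of a one-sided partially observable
stochastic game as a linear program in joint state--action probabilities, and
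derives convexity of a compressed value function from the dual program.
Ref.~\cite{kartik} proves piecewise linearity and convexity for a class of games
with asymmetric information, using such joint probabilities and Sion's minimax
theorem. Our Theorem~\ref{thm:finite} is an analogue of that result, and the
linear system in its proof is the counterpart of the program in \cite{horak}.
Refs.~\cite{bovy,latha} give formal reductions from robust POMDPs to partially
observable games. The ingredients of our proof are thus classical. Our
contribution is to show that they yield the theorem of \cite{nakao}, in its
general conic form, without any dual problem or minimax exchange.

\section{Problem Description}\label{sec:problem}

We follow the model of \cite{nakao}. Let $\cS$, $\cA$, and $\cZ$ be finite sets
of states, actions, and observations, and let $\Delta(\cdot)$ denote the
probability simplex. Inequalities between vectors are componentwise. Each pair
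$(a,s)$ has a random parameter $\bm{\xi}_{as}=(\p_{as},r_{as})$, where
$\p_{as}\in\Delta(\cS\times\cZ)$ is the law of the next state and the
observation, and $r_{as}\in\R$ is the reward. For $\p\in\R^{\cS\times\cZ}$, we
write $\bm{J}_z\p=(p(s',z))_{s'\in\cS}$.

A period that starts from belief $\bb\in\Delta(\cS)$ runs as follows. The DM
takes an action $a$. The adversary, called nature, sees $a$ and selects
$\mu_a=\bigotimes_{s}\mu_{as}$, with each $\mu_{as}$ in an ambiguity set
$\cD_{as}$. We denote the set of these products by $\cD_a$. The parameters
$(\bm{\xi}_{as})_{s\in\cS}$ are drawn from $\mu_a$, the system moves, and both
players learn $(\p_{as})_{s\in\cS}$ and the observation. Neither player sees the
state. By Bayes' rule, given the parameters, observation $z$ has probability
$\one^\top\y_z$ and leads to the belief $\y_z/\one^\top\y_z$, where
\[
\y_z=\sum_{s\in\cS}b_s\bm{J}_z\p_{as}.
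\]

The ambiguity set $\cD_{as}$ consists of the laws of $(\p,r)$, over all
integrable random vectors $(\p,r,\uu)$ such that
\begin{equation}\label{eq:general}
(\p,r,\uu)\in\cX_{as}\ \text{ almost surely},\qquad
\E\left[F_{as}\p+G_{as}r+H_{as}\uu\right]=\bm{c}_{as}.
\end{equation}
Here $\uu\in\R^L$ is an auxiliary vector, the matrices $F_{as},G_{as},H_{as}$
and the vector $\bm{c}_{as}$ are given, and the support
$\cX_{as}\subseteq\Delta(\cS\times\cZ)\times\R\times\R^L$ is closed and convex.
This includes the conic supports of \cite[Appendix~B]{nakao}. We assume that
$\cD_{as}$ is nonempty and that $\E[r]$ is bounded below on it. Both conditions
are necessary for nature's one-period problem to have a finite value.

The setting of \cite[Theorem~1]{nakao} is the mean absolute deviation set, in
which the reward is a constant $\bar r_{as}$ and \eqref{eq:general} reads
\begin{equation}\label{eq:mad}
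\p\in\Delta(\cS\times\cZ),\quad r=\bar r_{as},\quad
-\uu\le\p-\bar\p_{as}\le\uu\ \text{ almost surely},\qquad
\E[\uu]=\bm{c}_{as}.
\end{equation}

\section{Value Function of DR-POMDP}\label{sec:policy}

We recall the Bellman equation in Section~\ref{sec:bellman}, prove the main
theorem in Section~\ref{sec:properties}, and turn to the infinite horizon in
Section~\ref{sec:infinite}.

\subsection{Distributionally Robust Bellman Equation}\label{sec:bellman}

Fix a horizon $T$ and a discount factor $\beta\in(0,1]$. Set $V^T=0$, and for
$t<T$ and $\bb\in\Delta(\cS)$ define
\begin{gather}
U^t(\bb,a,\mu_a)=\E_{\mu_a}\Biggl[\sum_{s\in\cS}b_sr_{as}
 +\beta\sum_{z\in\cZ}(\one^\top\y_z)\,
 V^{t+1}\Bigl(\frac{\y_z}{\one^\top\y_z}\Bigr)\Biggr],\label{eq:U}\\
Q^t(\bb,a)=\inf_{\mu_a\in\cD_a}U^t(\bb,a,\mu_a),\qquad
V^t(\bb)=\max_{a\in\cA}Q^t(\bb,a),\label{eq:bellman}
\end{gather}
where a term with $\y_z=\bm{0}$ counts as zero. The proof of
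Theorem~\ref{thm:main} shows along the way that each $Q^t(\cdot,a)$ and $V^t$ is
finite and continuous, so the expectations exist.

As in \cite[Proposition~1]{nakao}, this recursion gives the value of the game
between the DM and nature. A policy $\pi$ of the DM selects the action $a^n$ in
period $n$ as a Borel function of the observed history. A policy $\gamma$ of
nature selects $\mu^n\in\cD_{a^n}$ as a Borel function of that history and
$a^n$. Let $\bb^n$ be the belief in period $n$, and let
$R^n=\sum_sb^n_s\,\E_{\mu^n}[r_{a^ns}]$ be the expected reward of that period
given these choices.

\begin{proposition}\label{prop:game}
For all $t\in\{1,\ldots,T\}$ and $\bb\in\Delta(\cS)$,
\[
V^t(\bb)=\max_{\pi}\inf_{\gamma}\
\E\Biggl[\sum_{n=t}^{T-1}\beta^{n-t}R^n\ \Bigg|\ \bb^t=\bb\Biggr].
\]
The same holds if policies depend on the history only through the current
belief. For the sets \eqref{eq:mad}, the value is attained at a saddle point
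$(\pi,\gamma)$.
\end{proposition}

For completeness, Appendix~\ref{app:proofs} gives the standard verification. The
next subsection works from \eqref{eq:U}--\eqref{eq:bellman} alone.

\subsection{Properties of the Value Function}\label{sec:properties}

\begin{theorem}\label{thm:main}
Let every ambiguity set $\cD_{as}$ have the form \eqref{eq:mad} or, more
generally, \eqref{eq:general}. Then for each $t\in\{1,\ldots,T\}$ there is a set
$\Lambda^t\subseteq\R^{\cS}$ such that
\begin{equation}\label{eq:slopes}
V^t(\bb)=\max_{\al\in\Lambda^t}\al^\top\bb\qquad\text{for all }\bb\in\Delta(\cS).
\end{equation}
\end{theorem}

\begin{proof}
Adding a constant to all rewards adds a constant $C_t=C_t\one^\top\bb$ to
$V^t(\bb)$, which only translates $\Lambda^t$. We may therefore assume that
$\E[r]\ge0$ on every $\cD_{as}$. Extend $V^t$ to $\R_+^{\cS}$ by
$V^t(\lambda\bb)=\lambda V^t(\bb)$ for $\lambda\ge0$, and extend $Q^t(\cdot,a)$
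likewise. Let $\cC$ be the class of functions $\R_+^{\cS}\to\R$ that are
positively homogeneous, nondecreasing, and subadditive.

\medskip\noindent
\emph{Step 1: It suffices to show that $V^t\in\cC$.}
Let $W\in\cC$, and let $\x^+$ be the componentwise positive part of $\x$. Since
$(\x+\y)^+\le\x^++\y^+$, the extension $\x\mapsto W(\x^+)$ is subadditive and
positively homogeneous, hence convex, on all of $\R^{\cS}$. A finite convex
function on $\R^{\cS}$ is continuous and has a subgradient at every point
\cite[Corollary~10.1.1 and Theorem~23.4]{rockafellar}. So $W$ is continuous, and
for each $\bb\in\Delta(\cS)$ there is an $\al$ with
$W(\x)\ge W(\bb)+\al^\top(\x-\bb)$ for all $\x\ge\bm{0}$. Taking $\x=\bm{0}$ and
$\x=2\bb$ gives $\al^\top\bb=W(\bb)$, and then $\al^\top\x\le W(\x)$ for all
$\x\ge\bm{0}$. These vectors $\al$ represent $W$ as in \eqref{eq:slopes}.

Clearly $V^T=0\in\cC$. We now assume $V^{t+1}\in\cC$ and fix an action $a$.

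\medskip\noindent
\emph{Step 2: Replace distributions by their means.}
Deleting the expectation in \eqref{eq:general} gives the convex set
\[
\cM_{as}=\bigl\{(\p,r):\ (\p,r,\uu)\in\cX_{as}\text{ and }
F_{as}\p+G_{as}r+H_{as}\uu=\bm{c}_{as}\text{ for some }\uu\bigr\}.
\]
The point mass at any point of $\cM_{as}$ belongs to $\cD_{as}$; in particular,
all points of $\cM_{as}$ are nonnegative. Conversely, the mean of any member of
$\cD_{as}$ lies in $\cM_{as}$, because $\cX_{as}$ is closed and convex. For
$\p\ge\bm{0}$ and $r\in\R$, put
\[
g(\p,r)=r+\beta\sum_{z\in\cZ}V^{t+1}(\bm{J}_z\p).
\]
Like $V^{t+1}$, the function $g$ is continuous, positively homogeneous,
nondecreasing, and subadditive, and so it is convex. By \eqref{eq:U},
homogeneity of $V^{t+1}$, and Jensen's inequality,
\[
U^t(\bb,a,\mu_a)=\E_{\mu_a}\Bigl[g\Bigl(\sum_sb_s\bm{\xi}_{as}\Bigr)\Bigr]
\ \ge\ g\Bigl(\sum_sb_s\,\E_{\mu_a}[\bm{\xi}_{as}]\Bigr),
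\]
with equality for point masses. Therefore
\begin{equation}\label{eq:means}
Q^t(\bb,a)=\inf\Bigl\{g\Bigl(\sum_sb_s\m_s\Bigr):\
\m_s\in\cM_{as}\text{ for all }s\Bigr\}
\end{equation}
for $\bb\in\Delta(\cS)$, and by homogeneity for all $\bb\ge\bm{0}$. As
$\m_s\ge\bm{0}$ and $g$ is nondecreasing, $Q^t(\cdot,a)$ is nonnegative, finite,
and nondecreasing.

\medskip\noindent
\emph{Step 3: Average the means.}
Let $\bb,\bb'\ge\bm{0}$ and $\m_s,\m'_s\in\cM_{as}$ for all $s$. Since
$\cM_{as}$ is convex, it contains a point $\m''_s$ with
$(b_s+b'_s)\m''_s=b_s\m_s+b'_s\m'_s$ (any point will do if $b_s=b'_s=0$). Hence
\[
Q^t(\bb+\bb',a)\le g\Bigl(\sum_s(b_s+b'_s)\m''_s\Bigr)
\le g\Bigl(\sum_sb_s\m_s\Bigr)+g\Bigl(\sum_sb'_s\m'_s\Bigr).
\]
Taking infima gives $Q^t(\bb+\bb',a)\le Q^t(\bb,a)+Q^t(\bb',a)$, so
$Q^t(\cdot,a)\in\cC$. The class $\cC$ is closed under finite maxima, and thus
$V^t\in\cC$.
\end{proof}

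\begin{remark}\label{rem:compare}
Step~2 replaces the three dualizations in \cite{nakao}. One could follow it with
the argument of \cite{osogami}, but this would still require convexifying the
slopes and justifying a minimax exchange in every period. Step~3 avoids both,
and it does not require $\cM_{as}$ to be closed or bounded. Monotonicity takes
care of the boundary of the simplex, where convexity alone would not guarantee
that the maximum in \eqref{eq:slopes} is attained. The longer proof in
\cite{nakao} also produces a formula for the slopes, which is not part of the
theorem but is used in the algorithm of that paper.
\end{remark}

For the mean absolute deviation sets \eqref{eq:mad}, we have
\begin{equation}\label{eq:box}
\cM_{as}=\bigl\{\p\in\Delta(\cS\times\cZ):\
-\bm{c}_{as}\le\p-\bar\p_{as}\le\bm{c}_{as}\bigr\}\times\{\bar r_{as}\}.
\end{equation}
This set is compact, so the infima in \eqref{eq:means} and \eqref{eq:bellman}
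are minima, as they are written in \cite{nakao}. The slopes constructed there
are indexed by points of the convex hull of $\Lambda^{t+1}$, and may be infinite
in number. Because \eqref{eq:box} is a polytope, \eqref{eq:means} gives a
stronger conclusion.

\begin{theorem}\label{thm:finite}
For the ambiguity sets \eqref{eq:mad}, each set $\Lambda^t$ in \eqref{eq:slopes}
can be chosen finite.
\end{theorem}

The proof, by elimination of variables, is in Appendix~\ref{app:proofs}.

\begin{remark}\label{rem:example}
Finiteness can fail for conic supports. Take $\cS=\{1,2\}$, $\cA=\{0,1,2\}$, a
single observation, $\beta=1$, and $T=3$. Action $i\in\{1,2\}$ pays $2$ in state
$i$ and $0$ otherwise, and makes the next state uniform. Under action $0$, state
$2$ pays $1$ and stays put, while state $1$ pays $r$ and stays put with
probability $q$. The law of $(q,r)$ is restricted only by the second-order cone
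representable support $\{0\le q\le1,\ r\ge1+q^2\}$. Then $V^2(\bb)=1+|2b_1-1|$.
For $b_1\ge1/2$, formula \eqref{eq:means} gives
\[
Q^1(\bb,0)=2+\min_{0\le q\le1}\bigl\{b_1q^2+|2b_1q-1|\bigr\}=2+\frac1{4b_1},
\]
since the expression in braces decreases up to $q=1/(2b_1)$ and increases
afterwards. Also $Q^1(\bb,i)=2b_i+1$ for $i=1,2$. Hence $V^1(\bb)=2+1/(4b_1)$
for $1/2\le b_1\le2/3$, and this function is not piecewise linear.
\end{remark}

\subsection{Case of Infinite Horizon}\label{sec:infinite}

For a bounded Borel function $V$ on $\Delta(\cS)$, let $\cL V$ be the function
$V^t$ that \eqref{eq:U}--\eqref{eq:bellman} produce from $V^{t+1}=V$. The
operator $\cL$ is a contraction when $\beta<1$ \cite[Theorem~2]{nakao}. Since
the conditions defining $\cC$ survive limits, its fixed point inherits the
representation by slopes.

\begin{theorem}\label{thm:infinite}
Let $0<\beta<1$ and let the ambiguity sets have the form \eqref{eq:general}.
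Then $\cL$ has a unique bounded Borel fixed point $V^*$, and there is a set
$\Lambda^*\subseteq\R^{\cS}$ with $V^*(\bb)=\max_{\al\in\Lambda^*}\al^\top\bb$
for all $\bb\in\Delta(\cS)$.
\end{theorem}

Appendix~\ref{app:proofs} gives the proof, including the contraction estimate.

\section{Conclusion}\label{sec:conclusion}

In this paper, we derived the main structural theorem for DR-POMDPs from
Jensen's inequality and a weighted average. Apart from finiteness of the value,
the proof used two features of an ambiguity set: its means form a convex set,
and it contains the point mass at each of them. The second feature fails for
sets that force some dispersion, such as those with a lower bound on a variance,
and our argument does not apply to them. It would also be useful to know how
fast the smallest number of slopes in Theorem~\ref{thm:finite} can grow with the
horizon.

\appendix
\section{Proofs of Proposition \ref{prop:game} and Theorems \ref{thm:finite} and
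\ref{thm:infinite}}\label{app:proofs}

Adding a constant $C$ to all rewards adds $C\sum_{n=t}^{T-1}\beta^{n-t}$ to
$V^t$ and to the objective of the game, and adds $C/(1-\beta)$ to any fixed
point of $\cL$ when $\beta<1$. None of the three statements is affected, so we
keep the normalization and the notation of the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Proposition \ref{prop:game}]
By \eqref{eq:U}, the quantity $U^n(\bb^n,a^n,\mu^n)$ is the conditional
expectation of $R^n+\beta V^{n+1}(\bb^{n+1})$ given the history and the two
choices in period $n$. The functions $V^n$ are bounded on $\Delta(\cS)$ and
$R^n\ge0$, so for any pair of policies a telescoping sum gives
\begin{equation}\label{eq:telescope}
\E\Biggl[\sum_{n=t}^{T-1}\beta^{n-t}R^n\Biggr]
=V^t(\bb)+\sum_{n=t}^{T-1}\beta^{n-t}\,
\E\bigl[U^n(\bb^n,a^n,\mu^n)-V^n(\bb^n)\bigr].
\end{equation}
Let the DM take the first maximizer of $Q^n(\bb^n,\cdot)$ in a fixed ordering of
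$\cA$. This policy is Borel because each $Q^n(\cdot,a)$ is continuous. It makes
every term of the last sum nonnegative, so it secures $V^t(\bb)$ against every
$\gamma$.

Conversely, let $\epsilon>0$. By \eqref{eq:means}, for each period $n$, belief
$\bb'$, and action $a$, nature can choose a point mass $\mu\in\cD_a$ with
\[
U^n(\bb',a,\mu)\le Q^n(\bb',a)+\epsilon\le V^n(\bb')+\epsilon.
\]
Under these choices only finitely many beliefs are reachable from $\bb$, as
$\cA$, $\cZ$, and the horizon are finite. Keeping the choices at these beliefs,
and using a fixed member of $\cD_a$ elsewhere, defines a Borel policy $\gamma$.
By \eqref{eq:telescope}, it holds every $\pi$ to at most
$V^t(\bb)+(T-t)\epsilon$. This proves the formula. Both policies use the history
only through the current belief. For the sets \eqref{eq:mad} we may take
$\epsilon=0$, which gives a saddle point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
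Take $\Lambda^T=\{\bm{0}\}$. Suppose that $\Lambda^{t+1}$ is finite, and fix
$a$. In \eqref{eq:means}, write $\m_s=(\p_s,\bar r_{as})$ and substitute
$\x_s=b_s\p_s$. The infimum is attained, so by \eqref{eq:box}, for
$\bb\in\Delta(\cS)$ we have $v\ge Q^t(\bb,a)$ if and only if there are vectors
$\x_s$ and numbers $w_z$ with
\begin{align*}
&\x_s\ge\bm{0},\quad\one^\top\x_s=b_s,\quad
 -b_s\bm{c}_{as}\le\x_s-b_s\bar\p_{as}\le b_s\bm{c}_{as},
 &&\forall s\in\cS,\\
&w_z\ge\al^\top\bm{J}_z\textstyle\sum_s\x_s,
 &&\forall z\in\cZ,\ \al\in\Lambda^{t+1},\\
&v\ge\textstyle\sum_sb_s\bar r_{as}+\beta\sum_zw_z.
\end{align*}
(When $b_s=0$, the first line says exactly that $\x_s=\bm{0}$.) This is a finite
system of homogeneous linear inequalities in $(\bb,v,\x,\bm{w})$. Remove the
coordinates of $\x$ and $\bm{w}$ one at a time by Fourier--Motzkin elimination:
solve each inequality that contains the coordinate for it, and replace these
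inequalities by the conditions that every lower bound is at most every upper
bound. What remains is a finite system $\lambda_iv\ge\bm{\eta}_i^\top\bb$,
$i\in I$, whose coefficients do not depend on $\bb$.

For each $\bb\in\Delta(\cS)$, the solutions $v$ of this system form the
half-line $[Q^t(\bb,a),\infty)$. Hence no $\lambda_i$ is negative, some
$\lambda_i$ is positive, and the inequalities with $\lambda_i=0$ hold at $\bb$.
It follows that
\[
Q^t(\bb,a)=\max_{i:\ \lambda_i>0}\ (\bm{\eta}_i/\lambda_i)^\top\bb.
\]
Collecting these slopes over all $a\in\cA$ gives a finite set $\Lambda^t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:infinite}]
Let $\|\cdot\|$ be the supremum norm on $\Delta(\cS)$, and let $V,W$ be bounded
Borel functions. Since $\sum_z\one^\top\y_z=1$, replacing $V$ by $W$ as the
continuation value in \eqref{eq:U} changes $U^t$ by at most $\beta\|V-W\|$.
Taking infima and maxima gives $\|\cL V-\cL W\|\le\beta\|V-W\|$. Hence the
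iterates $\cL^k0$ converge uniformly to a fixed point $V^*$, and there is no
other bounded Borel fixed point. By the proof of Theorem~\ref{thm:main}, the
homogeneous extension of each iterate lies in $\cC$. This class is closed under
finite pointwise limits, so it contains the extension of $V^*$, and Step~1 of
that proof provides $\Lambda^*$.
\end{proof}

\end{document}
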